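# A short proof of oracle efficiency for spline confidence bands for derivatives of dependent functional data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cao (2014) justified simultaneous confidence bands for a derivative of the mean of repeatedly observed curves by comparing a spline estimator with the average of the true trajectories. We give a short, self-contained proof of that theorem, with no Gaussian coupling, chaining or spline approximation theorem. Subjects are independent, and each contributes a fixed number of curves on an equidistant grid. We assume a smooth mean, summable principal components and derivatives, bounded fourth moments, and a positive limiting variance. For the $\nu$-th derivative and splines of order $p\ge\nu+2\ge3$, the numbers $n$ of subjects, $N$ of grid points and $N_\mu$ of knots must satisfy $n^{1/(2(p-\nu))}\ll N_\mu$ and $N_\mu^{1+2\nu}\log N_\mu\ll N$. Cao's knot condition implies this whenever $N_\mu$ grows at most polynomially in $n$. When Cao's condition holds and ours fails, we show that oracle efficiency is false for Gaussian errors.

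## 1. Introduction

In many longitudinal studies each subject yields several correlated curves, and interest lies in the velocity or acceleration of their mean. Cao [6] estimates these derivatives by least squares splines. The main result of that paper, its Theorem 1, has two parts. The average of the unobserved derivative curves has a Gaussian limit in the supremum norm, and the spline estimator differs from this average by $o_P(n^{-1/2})$.

The proof in [6] follows the approach of [7, 8]. It couples the principal component scores with Gaussian variables and uses spline quasi-interpolants. It imports the coupling, and the bounds for the bias, the noise and the inverse Gram matrix, from companion papers.

Other work relies on weak convergence of continuous processes, as in [10] for local linear estimators and [12] for fully observed curves. Cai and Hu [5] prove oracle efficiency of a spline estimator of the mean itself, under random design and summable Hölder norms of the components. The closest alternative proof that we know is that of Berger and Holzmann [2], who extend [1] to derivatives. They assume sub-Gaussian errors and Hölder continuous derivative paths, and verify Pollard's functional central limit theorem for triangular arrays. Their weights must be locally supported, which excludes least squares splines. In [1] the noise is bounded by Dudley's entropy integral, and heavier tails are handled by Gaussian approximation.

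The present proof rests on two observations.

- **One estimate handles both the oracle and the smoothing of the random curves.** The triangle inequality bounds the expected modulus of continuity of the oracle error, which gives tightness. The error made by smoothing the curves is at most a constant times the same modulus. No Hölder condition is needed, and the smoothed process needs no limit theorem of its own.
- **For the noise, fourth moments and one symmetrization suffice.** Estimating a derivative already forces $N_\mu^2\ll N$, and in this range a variance bound controls all local sums of squared errors at once.

The required property of the spline fit is proved from a geometric series and Taylor's formula. Beyond elementary probability, we quote only the definition and basic properties of B-splines, Lindeberg's theorem, and the standard tightness criterion in $C[0,1]$.

The individual devices are classical. Decay of the inverse of a banded matrix is treated in [11], and uniform stability of spline projections in [13, 14]. Combining polynomial reproduction with Taylor's formula is standard for local polynomials, as in [1, 2]. The symmetrization step is the usual proof of Nemirovski's inequality [4, Chapter 14]. The absence of atoms for a Gaussian maximum goes back to Ylvisaker [15]. Our contribution is to combine them into a direct proof.

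One correction to [6] is unavoidable. Its knot condition has $\log n$ where $\log N_\mu$ is needed. This makes no difference for polynomially many knots, but for faster growth the printed theorem can fail. We prove the theorem for exactly those knot sequences allowed in [6] for which it is true.

Section 2 describes the model and the estimator. Section 3 states the results. Assumptions and proofs are in the Appendix.

## 2. The model and estimates

### 2.1. Repeatedly observed curves

For independent subjects $i=1,\dots,n$, a fixed number of visits $j=1,\dots,m$, and $l=1,\dots,N$, one observes

$$Y_{ijl}=X_{ij}(l/N)+\varepsilon_{ij}(l/N),\qquad X_{ij}(s)=\mu(s)+\sum_k\xi_{ijk}\phi_{jk}(s),\quad s\in[0,1].$$

The sum may be finite or infinite. The scores $\xi_{ijk}$ have mean 0 and variance 1. The covariance $G_{jj'}(s,t)=\operatorname{Cov}\{X_{ij}(s),X_{ij'}(t)\}$ does not depend on $i$. The error vectors $(\varepsilon_{ij}(l/N))_{j=1}^m$ are centered and independent over the pairs $(i,l)$. Dependence between visits is unrestricted.

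### 2.2. The spline estimator

Fix integers $1\le\nu\le p-2$ and put $h=1/(N_\mu+1)$. By a spline we mean a $C^{p-2}$ function on $[0,1]$ that is a polynomial of degree less than $p$ between consecutive multiples of $h$. Let

$$\langle f,g\rangle=\frac1{Nh}\sum_{l=1}^N f(l/N)\,g(l/N),$$

and let $Sf$ be the spline $g$ minimizing $\langle f-g,f-g\rangle$. With $\bar Y(l/N)=(nm)^{-1}\sum_{i,j}Y_{ijl}$, the estimator of [6] is

$$\hat\mu^{(\nu)}=(S\bar Y)^{(\nu)}.$$

## 3. Confidence bands

### 3.1. Oracle efficiency and coverage

Write $\|f\|=\sup_{s\in[0,1]}|f(s)|$ and $\omega(f,\delta)=\sup_{|s-t|\le\delta}|f(s)-f(t)|$. Define

$$\bar\mu=\frac1{nm}\sum_{i,j}X_{ij},\qquad \Omega(s,t)=\frac1{m^2}\sum_{j,j'}\partial_s^\nu\partial_t^\nu G_{jj'}(s,t),\qquad \Delta(\delta)=\frac1m\sum_{j,k}\omega(\phi_{jk}^{(\nu)},\delta).$$

The infeasible, or oracle, estimator is $\bar\mu^{(\nu)}$. Let $\sigma(s)=\Omega(s,s)^{1/2}$, and let $\zeta$ be a centered Gaussian process with covariance $\Omega(s,t)/\{\sigma(s)\sigma(t)\}$. Lemma 3 shows that $\zeta$ can be taken continuous and that $P(\|\zeta\|\le Q_{1-\alpha})=1-\alpha$ has a solution $Q_{1-\alpha}$. Let $z_{1-\alpha/2}$ be the standard normal quantile.

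**Theorem 1.** *Let $1\le\nu\le p-2$ and $\alpha\in(0,1)$. Under Assumptions (C2) and (C3) of the Appendix, as $n\to\infty$,*

$$P\left\{\sup_{s\in[0,1]}\frac{\sqrt n\,|\bar\mu^{(\nu)}(s)-\mu^{(\nu)}(s)|}{\sigma(s)}\le Q_{1-\alpha}\right\}\to1-\alpha,\tag{3.1}$$

$$P\left\{\frac{\sqrt n\,|\bar\mu^{(\nu)}(s)-\mu^{(\nu)}(s)|}{\sigma(s)}\le z_{1-\alpha/2}\right\}\to1-\alpha\quad\text{for every }s\in[0,1].\tag{3.2}$$

*If (C1) and (C4) also hold, then for all large $n$*

$$E\sqrt n\,\|\hat\mu^{(\nu)}-\bar\mu^{(\nu)}\|\le C\left\{\sqrt n\,h^{p-\nu}+\Delta(h)+\sqrt{\frac{\log(1/h)}{Nh^{1+2\nu}}}\right\},\tag{3.3}$$

*and the right side tends to zero. In particular,*

$$\sqrt n\,\|\hat\mu^{(\nu)}-\bar\mu^{(\nu)}\|=o_P(1).\tag{3.4}$$

Statements (3.1), (3.2) and (3.4) are the three conclusions of Theorem 1 in [6].

**Corollary 1.** *Under (C1)–(C4), the band $\hat\mu^{(\nu)}(s)\pm n^{-1/2}\sigma(s)Q_{1-\alpha}$ covers $\mu^{(\nu)}$ on all of $[0,1]$ with probability tending to $1-\alpha$. With $z_{1-\alpha/2}$ in place of $Q_{1-\alpha}$, the same limit holds at each fixed $s$.*

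Estimation of $\sigma$ and $Q_{1-\alpha}$ is a separate problem that we do not treat.

### 3.2. The number of knots

Assumption (A3) of [6] restricts the knots by

$$n^{1/(2(p-\nu))}\ll N_\mu,\qquad N_\mu^{1+2\nu}\log n\ll N,\tag{3.5}$$

where $a\ll b$ means $a/b\to0$. Our (C4) has $\log N_\mu$ in place of $\log n$. Thus (3.5) implies (C4) whenever $N_\mu\le n^c$ for some $c$. This covers every grid of polynomial size, as well as the knot rule recommended in [6]. The remaining cases of (3.5) cannot be recovered by any proof.

**Proposition 1.** *Assume (C1)–(C3) and (3.5), and let the errors be independent standard normal variables. If (C4) fails, then (3.4) fails.*

For example, take $m=1$, $\mu=0$ and $X_{i1}(s)=\xi_ie^s$, with independent standard normal scores and errors. Let $N_\mu=2^n$ and $N=nN_\mu^{1+2\nu}$. All the assumptions of [6] hold, but $N_\mu^{1+2\nu}\log N_\mu/N=\log2$, so (3.4) is false.

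## Appendix

The letters $c,C$ denote positive constants that do not depend on $n$, $N$ or $N_\mu$.

### A.1. Assumptions and standard facts

**(C1)** $\mu^{(p-1)}$ is Lipschitz on $[0,1]$.

**(C2)** Each $\phi_{jk}$ is in $C^\nu[0,1]$, and $\sum_{j,k}\|\phi_{jk}^{(r)}\|<\infty$ for $0\le r\le\nu$. Also $\Omega(s,s)>0$ for all $s$.

**(C3)** $\sup_iE\xi_{ijk}^4<\infty$ for each $(j,k)$, and $\sup_{i,j,s}E\varepsilon_{ij}(s)^4<\infty$.

**(C4)** $n^{1/(2(p-\nu))}\ll N_\mu$ and $N_\mu^{1+2\nu}\log N_\mu\ll N$.

Here (C1) is (A1) of [6], and the summability in (C2) is part of its (A4). Positivity of $\Omega(s,s)$ is implicit in [6], since $\zeta$ is otherwise undefined. Condition (C3) is weaker than its (A5), whose moment bounds we read, as usual, as uniform over subjects and grid points. We do not need its (A2), the Hölder and truncation conditions in its (A4), or independence of the scores over $k$.

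Since $E|\xi_{ijk}|\le1$, (C2) makes the series for $X_{ij}$ converge almost surely in $C^\nu[0,1]$. The series for $G_{jj'}$ can likewise be differentiated term by term. Hence $\Omega$ is continuous and is the covariance function of

$$W_i=\frac1m\sum_{j,k}\xi_{ijk}\phi_{jk}^{(\nu)}.$$

This is also how $\Omega$ is used in the proof of Lemma 5 of [6].

We use three textbook facts.

**(F1)** [9, Chapter IX] The cardinal B-spline $B$ of order $p$ is a nonnegative $C^{p-2}$ function supported on $[0,p]$. Its pieces $B(u+a)$, for $u\in[0,1]$ and $a=0,\dots,p-1$, are linearly independent polynomials. The functions $B_J(s)=B(s/h-J)$, $1-p\le J\le N_\mu$, form a basis of the splines and sum to 1 on $[0,1]$.

**(F2)** (Lindeberg) If independent centered random vectors have a common covariance matrix and uniformly integrable squared norms, then their sum divided by $\sqrt n$ converges to the centered normal law with that covariance.

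**(F3)** [3, Theorems 5.1, 7.1 and 7.3] If random elements $U_n$ of $C[0,1]$ have convergent finite-dimensional distributions, and $\sup_nE\,\omega(U_n,\delta)\to0$ as $\delta\to0$, then $U_n$ converges in distribution in $C[0,1]$.

### A.2. Error decomposition and three lemmas

Put $Z_n=\sqrt n(\bar\mu-\mu)$ and $e(l/N)=e_l=n^{-1/2}m^{-1}\sum_{i,j}\varepsilon_{ij}(l/N)$. By linearity of $S$,

$$\sqrt n(\hat\mu-\bar\mu)=\sqrt n(S\mu-\mu)+(SZ_n-Z_n)+Se.\tag{A.1}$$

We have $Z_n=m^{-1}\sum_{j,k}U_{jk}\phi_{jk}$, where $U_{jk}=n^{-1/2}\sum_i\xi_{ijk}$ satisfies $EU_{jk}^2=1$. The triangle inequality gives, for every $n$,

$$E\,\omega(Z_n^{(\nu)},\delta)\le\Delta(\delta),\qquad\text{and}\quad\Delta(\delta)\to0\ \text{ as }\delta\to0.\tag{A.2}$$

The limit follows by dominated convergence, since each $\omega(\phi_{jk}^{(\nu)},\delta)$ tends to zero and is at most $2\|\phi_{jk}^{(\nu)}\|$.

**Lemma 1.** *If $Nh$ exceeds a constant depending only on $p$, then $S$ is well defined and, with $C$ depending only on $p$,*

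*(a) $\|(Sf)^{(\nu)}\|\le Ch^{-\nu}\max_J|\langle f,B_J\rangle|$ for every function $f$ on the grid;*

*(b) $\|(Sf-f)^{(\nu)}\|\le Ch^{r-\nu}\,\omega(f^{(r)},h)$ for $f\in C^r[0,1]$ and $\nu\le r\le p-1$.*

PROOF: Let $V=(\langle B_J,B_K\rangle)_{J,K}$. The grid points in one cell $(Kh,(K+1)h]$ contribute to $\beta^{\mathrm T}V\beta$ a quadratic form in $\beta_K,\dots,\beta_{K-p+1}$. Its coefficients are Riemann sums, of mesh $1/(Nh)$, for

$$\int_0^1B(u+a)B(u+b)\,du,\qquad0\le a,b\le p-1.$$

By (F1) these integrals form a fixed positive definite matrix, and the Riemann sums differ from them by $O(1/(Nh))$, uniformly in $K$. Each $\beta_J$ occurs in at least one cell and at most $p$ cells. Summing over cells shows that, for large $Nh$, the eigenvalues of $V$ lie in a fixed interval $[c_1,c_2]$ with $0<c_1<c_2$.

The matrix $A=I-V/c_2$ therefore has spectral norm at most $\rho=1-c_1/c_2<1$. It is banded, and $(A^\tau)_{JK}=0$ when $|J-K|>p\tau$. From $V^{-1}=c_2^{-1}\sum_{\tau\ge0}A^\tau$ we get

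$$|(V^{-1})_{JK}|\le c_2^{-1}\sum_{\tau\ge|J-K|/p}\rho^\tau\le c_1^{-1}q^{|J-K|},\qquad q=\rho^{1/p}.$$

Now $Sf=\sum_{J,K}B_K\,(V^{-1})_{KJ}\langle f,B_J\rangle$. Fix $s$ and let $d_J=|J-s/h|$. We have $|B_K^{(\nu)}(s)|\le Ch^{-\nu}$, and $B_K^{(\nu)}(s)=0$ unless $d_K\le p$. Hence

$$|(Sf)^{(\nu)}(s)|\le Ch^{-\nu}\sum_Jq^{d_J}|\langle f,B_J\rangle|.\tag{A.3}$$

Summing the geometric series proves (a).

For (b), let $T$ be the Taylor polynomial of $f$ at $s$ of degree $r$. Then $ST=T$ and $T^{(\nu)}(s)=f^{(\nu)}(s)$, so

$$(Sf-f)^{(\nu)}(s)=\{S(f-T)\}^{(\nu)}(s).$$

On the support of $B_J$ we have $|t-s|\le(p+d_J)h$. Taylor's formula and the inequality $\omega(g,xh)\le(1+x)\omega(g,h)$ give, for such $t$,

$$|f(t)-T(t)|\le|t-s|^r\omega(f^{(r)},|t-s|)\le C(1+d_J)^ph^r\omega(f^{(r)},h).$$

Apply (A.3) to $f-T$. Since $\langle1,B_J\rangle\le p+1$ and $\sum_Jq^{d_J}(1+d_J)^p\le C$, this proves (b). ∎

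**Lemma 2.** *Under (C3), if $h\le1/2$ and $Nh^2\ge1$, then*

$$E\max_J|\langle e,B_J\rangle|\le C\sqrt{\frac{\log(1/h)}{Nh}}.$$

PROOF: The $e_l$ are independent and centered. Each is a normalized sum of $n$ independent centered variables with bounded fourth moments, so $Ee_l^4\le C$.

Put $b_{Jl}=B_J(l/N)$ and $T_J=\sum_lb_{Jl}^2e_l^2$. By (F1), $\sum_lb_{Jl}^2\le CNh$ and $\sum_Jb_{Jl}^4\le1$. Therefore

$$E\max_JT_J\le\max_JET_J+\Big(\sum_J\operatorname{Var}T_J\Big)^{1/2}\le C(Nh+\sqrt N)\le CNh.\tag{A.4}$$

Let $\eta_l$ be independent random signs, independent of $e$, and let $D=N_\mu+p$. Since $\cosh x\le\exp(x^2/2)$, Jensen's inequality gives, for $\lambda>0$,

$$E\Big[\max_J\Big|\sum_l\eta_lb_{Jl}e_l\Big|\;\Big|\;e\Big]\le\frac1\lambda\log\sum_J2\exp(\lambda^2T_J/2)\le\frac{\log(2D)}\lambda+\frac\lambda2\max_JT_J.$$

Inserting the signs costs at most a factor 2, by the usual comparison with an independent copy of $e$. Using (A.4) with $\lambda^2=\log(2D)/(Nh)$, we obtain

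$$E\max_J\Big|\sum_lb_{Jl}e_l\Big|\le C\sqrt{Nh\log(2D)}.$$

Divide by $Nh$ and use $\log(2D)\le C\log(1/h)$. ∎

**Lemma 3.** *Under (C2) and (C3), $Z_n^{(\nu)}/\sigma$ converges in distribution in $C[0,1]$ to $\zeta$, and $\|\zeta\|$ has no atoms.*

PROOF: We have $Z_n^{(\nu)}=n^{-1/2}\sum_iW_i$, where the $W_i$ are independent and centered with covariance $\Omega$. Fix $s$ and split the series for $W_i(s)$ at $k=K$. The first part has fourth moments bounded in $i$. The rest has $L^2$ norm at most $\sum_j\sum_{k>K}\|\phi_{jk}^{(\nu)}\|$, which tends to zero as $K\to\infty$. So the $W_i(s)^2$ are uniformly integrable.

By (F2), the finite-dimensional distributions of $Z_n^{(\nu)}$ converge to Gaussian laws with covariance $\Omega$. By (A.2) and (F3), the convergence holds in $C[0,1]$. Dividing by the continuous positive function $\sigma$ proves the first claim.

The covariance $R$ of $\zeta$ is continuous and equals 1 on the diagonal. Cover $[0,1]$ by finitely many closed intervals $I$ such that $R>0$ on $I\times I$. Fix one of them and a point $t\in I$. The process $\tilde\zeta=\zeta-R(\cdot,t)\zeta(t)$ is independent of $\zeta(t)$. Given $\tilde\zeta$,

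$$\max_{s\in I}\zeta(s)=\max_{s\in I}\{\tilde\zeta(s)+R(s,t)\zeta(t)\}$$

is a strictly increasing function of the standard normal variable $\zeta(t)$. Thus $\max_I\zeta$ has no atoms, and by symmetry neither has $\max_I(-\zeta)$. Since $\|\zeta\|$ always equals one of these finitely many variables, it has no atoms. ∎

### A.3. Proof of Theorem 1

Lemma 3 and the continuous mapping theorem give (3.1) and (3.2).

Since $\nu\ge1$, (C4) implies $Nh^2\to\infty$, so Lemmas 1 and 2 apply for large $n$. Differentiate (A.1) $\nu$ times and bound its three terms in turn.

By Lemma 1(b) with $r=p-1$, and (C1),

$$\sqrt n\,\|(S\mu-\mu)^{(\nu)}\|\le C\sqrt n\,h^{p-\nu}.$$

By Lemma 1(b) with $r=\nu$, and (A.2),

$$E\|(SZ_n-Z_n)^{(\nu)}\|\le C\,E\,\omega(Z_n^{(\nu)},h)\le C\Delta(h).$$

By Lemmas 1(a) and 2,

$$E\|(Se)^{(\nu)}\|\le C\sqrt{\frac{\log(1/h)}{Nh^{1+2\nu}}}.$$

Adding these bounds proves (3.3). Each tends to zero by (C4) and (A.2), so Markov's inequality gives (3.4). ∎

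Corollary 1 follows from (3.4), Lemma 3 and Slutsky's lemma, because $\min_s\sigma(s)>0$.

### A.4. Proof of Proposition 1

This subsection is not used in the proof of Theorem 1. Under (3.5), Lemma 1 applies and the first two bounds of Section A.3 still tend to zero. It therefore suffices to show that

$$P\left\{\|(Se)^{(\nu)}\|\ge c\sqrt{\frac{\log(1/h)}{Nh^{1+2\nu}}}\right\}\to1,\tag{A.5}$$

since the square root stays away from zero along a subsequence when (C4) fails.

Let $M=\lfloor1/(2ph)\rfloor$ and $I_a=[2p(a-1)h,\,2pah]$ for $a=1,\dots,M$. Each $I_a$ contains the supports of $p+1>\nu$ of the $B_J$. Their span contains a spline $g_a$ with $\langle g_a,g_a\rangle=1$ that is orthogonal, for $\langle\cdot,\cdot\rangle$, to all polynomials of degree less than $\nu$.

The $g_a$ are orthonormal, so the variables $\sqrt{mNh}\,\langle e,g_a\rangle$ are independent and standard normal. The largest of them exceeds $\sqrt{\log M}$ with probability tending to one.

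Let $T$ be the Taylor polynomial of $Se$ of degree $\nu-1$ at a point of $I_a$. The normal equations, Taylor's formula and the Cauchy–Schwarz inequality give

$$|\langle e,g_a\rangle|=|\langle Se-T,g_a\rangle|\le(2ph)^\nu\sqrt{2p+1}\;\|(Se)^{(\nu)}\|.$$

Taking the maximum over $a$ proves (A.5). ∎
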